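# The Langlie procedure in the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Langlie procedure selects the stimuli of a sensitivity test from an interval $[a,b]$ by repeated averaging. Christensen (2024) showed that, for specimens drawn from a fixed distribution, these stimuli converge to the median with probability zero. We ask how unsettled they can be when nothing at all is assumed about the specimens. We prove that the greatest total distance the stimuli can travel in $N$ trials is $(3/32)^{1/3}(b-a)N^{2/3}+O(N^{1/3})$. The same expression gives the worst-case regret against the median of the specimens actually tested. If no specimen responds below $a+p(b-a)$, the greatest possible surplus of successes over failures is asymptotic to $(3T(p)^2N/2)^{1/3}$, where $T(p)=\operatorname{arcosh}(1/p)-\sqrt{1-p^2}$ is the tractrix. No design can improve the exponent for travel or for surplus without worsening the other.

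## 1 Introduction

In a sensitivity test, each of $N$ specimens receives a single stimulus and either responds or does not. Specimen $n$ has an unobserved threshold $Z_n$. At input $X_n$ we record a success, $Y_n=+1$, if $X_n\ge Z_n$, and a failure, $Y_n=-1$, otherwise. The thresholds are usually modelled as independent draws from one distribution $F$. In practice, specimens come from different lots and change with age, so it is useful to know what a design guarantees without this assumption.

The design of Langlie (1962), included in the standard of the U.S. Department of Defense (2017), requires only two limits $a<b$. It starts at $X_1=(a+b)/2$. After each trial, one counts backwards until the trials counted contain as many successes as failures, and averages the first and last of their inputs. Formally, let $S_0=0$ and $S_n=Y_1+\dots+Y_n$, and let $\tau_n$ be the largest $i\in\{0,\dots,n-1\}$ with $S_i=S_n$. Then

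$$
X_{n+1}=\begin{cases}(X_n+X_{\tau_n+1})/2&\text{if $\tau_n$ exists},\\ (X_n+a)/2&\text{if it does not and }Y_n=+1,\\ (X_n+b)/2&\text{if it does not and }Y_n=-1.\end{cases}\tag{1}
$$

**Remark 1.** The rule displayed by Christensen (2024, equation (3)) has $X_{\tau_n}$ in place of $X_{\tau_n+1}$ and disregards $S_0$. Our constants refer to Langlie's rule (1). Proposition 5.3 gives bounds with the same exponents for that variant.

The existing theory is probabilistic. Christensen (2024) proved that the walk $(S_n)$ is almost surely unbounded. The limits $a$ and $b$ therefore keep re-entering (1), which prevents the inputs from converging to the median. Christensen et al. (2023) developed likelihood asymptotics for a Markovian modification of the design. We know of no published guarantee that covers all sequences of specimens.

Since the inputs never settle, it is natural to ask how much they can move, and what this movement costs. We consider the *total variation*, the *regret* and the *surplus*,

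$$
V_N=\sum_{n=1}^{N-1}|X_{n+1}-X_n|,\qquad R_N=\sum_{n=1}^N|X_n-Z_n|-\min_{x\in[a,b]}\sum_{n=1}^N|x-Z_n|,\qquad M_N=\max_{0\le n\le N}S_n .
$$

The regret compares the design with the best fixed input in hindsight, which is the median of $Z_1,\dots,Z_N$ when that lies in $[a,b]$. For the projected Robbins–Monro procedure (Robbins and Monro, 1951) with steps of order $n^{-1/2}$, it is $O(N^{1/2})$ (Zinkevich, 2003). Langlie's rule has no decreasing step size, and it is not evident that $V_N$ or $R_N$ must even be $o(N)$.

In this paper we determine the worst case of all three quantities. Over all sequences of thresholds, the maxima of $V_N$ and of $R_N$ are both

$$
(3/32)^{1/3}(b-a)N^{2/3}+O(N^{1/3})
$$

(Theorem 3.1). Over all sequences with $Z_n\ge a+p(b-a)$, where $0<p<1$, the maximum of $M_N$ is asymptotic to

$$
\Big(\tfrac32\,T(p)^2N\Big)^{1/3},\qquad T(p)=\int_p^1\frac{\sqrt{1-s^2}}{s}\,\mathrm ds=\operatorname{arcosh}\frac1p-\sqrt{1-p^2}\tag{2}
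$$

(Theorem 4.1).

The proofs identify (1) with a process that spreads a unit mass over the integers. Paterson et al. (2009) used such processes to bound the overhang of a stack of blocks, and Florescu et al. (2018) studied them on other graphs. Those bounds hold up to constant factors. In our setting, the argument of Paterson et al. (2009, Section 5.2) bounds the variance of the mass after $N$ moves by $(4/3)^{1/3}N^{2/3}$. The true constant is $(3/4)^{1/3}$, and we reach it with a different functional. We also use the description of mass splitting by convex potentials due to Chacon and Walsh (1976). Our extremal sequences are related in spirit to the brick-wall stacks of Paterson and Zwick (2009).

## 2 Elementary properties of the toppling representation

From now on we rescale so that $[a,b]=[0,1]$. As $0<X_n<1$, every sequence of outcomes is produced by some thresholds in $\{0,1\}$. Call a sequence of outcomes *$p$-admissible* if successes occur only at inputs $X_n\ge p$. These are exactly the sequences produced by thresholds $Z_n\ge p$. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

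**Definition 2.1.** Let $\nu$ be a finitely supported probability measure on $\mathbb Z$ with mean zero. To *topple* $\nu$ at $k$ is to move half of the mass at $k$ to $k-1$ and the other half to $k+1$. The *potential* and the *tails* of $\nu$ are

$$
U(x)=\sum_j (j-x)_+\,\nu(j),\qquad u_k=\nu[k,\infty)=U(k-1)-U(k).
$$

The potential is convex, and $U(x)\ge x_-$. Toppling a mass $g$ at $k$ preserves the mean and adds $g$ to the variance. It replaces $u_k$ and $u_{k+1}$ by their average. It raises $U(k)$ by $g/2$, to the average of $U(k-1)$ and $U(k+1)$, and leaves $U$ unchanged at all other integers. In particular, a measure obtained from $\delta_0$ by topplings has variance

$$
\sigma^2=2\sum_k\big(U(k)-k_-\big).\tag{3}
$$

Given the outcomes, let $\nu_n$ be obtained from $\delta_0$ by toppling at $S_0,S_1,\dots,S_n$ in turn, and let $U_n$ be its potential.

**Proposition 2.1.** *For all $n\ge0$, we have $X_{n+1}=\nu_n(S_n,\infty)$.*

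*Proof.* Attach $u_k$ to the edge $\{k-1,k\}$. We show by induction that at time $n$ both edges at $S_n$ carry $X_{n+1}$. This is clear for $n=0$.

At time $n-1$, the edge $\{S_{n-1},S_n\}$ carries $X_n$. If $\tau_n$ exists, then between times $\tau_n$ and $n$ the walk stays strictly on one side of $S_n$. The other edge at $S_n$ therefore still carries $X_{\tau_n+1}$. If $\tau_n$ does not exist, that edge has its initial value, which is $0$ if $Y_n=+1$ and $1$ if $Y_n=-1$. Toppling at $S_n$ averages the two values, in agreement with (1). ∎

Both the total variation and the regret can now be read from a variance.

**Proposition 2.2.** *Let $\sigma^2$ be the variance of $\nu_{N-1}$. Then $V_N=(\sigma^2-1)/2$ and*

$$
V_N-\frac\sigma2\le\max_{x\in[0,1]}\sum_{n=1}^NY_n(X_n-x)\le V_N+\frac12 .\tag{4}
$$

*The regret $R_N$ is at most the middle expression, with equality if all $Z_n\in\{0,1\}$.*

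*Proof.* The mass toppled at time $n\ge1$ is the difference between the two values being averaged, namely $2|X_{n+1}-X_n|$. The mass toppled at time $0$ is $1$. Hence $\sigma^2=1+2V_N$.

The function $U_{n-1}$ has slope $-X_n$ on both sides of $S_{n-1}$, so

$$
U_{n-1}(S_n)=U_{n-1}(S_{n-1})-Y_nX_n,\qquad U_n(S_n)=U_{n-1}(S_n)+|X_{n+1}-X_n|.
$$

Summing from $U_0(0)=1/2$, we find that the middle expression in (4) equals

$$
V_N+\tfrac12-\big(U_{N-1}(S_N)-(S_N)_-\big).
$$

Now use $0\le U(k)-k_-\le U(0)\le\sigma/2$. Finally, $|X_n-Z_n|-|x-Z_n|\le Y_n(X_n-x)$, with equality when $Z_n\in\{0,1\}$ and $x\in[0,1]$. ∎

## 3 Proof of the sharp bound on variation and regret

We need the largest variance that $N$ topplings can produce. For $\nu$ as in Definition 2.1, let $r_k=U(k)/u_k$ be the mean residual life at $k$, with $r_k=0$ if $u_k=0$. Define

$$
\Psi(\nu)=\sum_k\big(\phi(r_k)-\phi(k_-)\big),\qquad \phi(r)=\frac{2r^2+r}{3}.
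$$

Only finitely many terms are nonzero, and $\Psi(\delta_0)=0$. The first lemma shows that $\Psi$ is a lower bound for the number of topplings performed.

**Lemma 3.1.** *A toppling increases $\Psi$ by at most $1$.*

*Proof.* A toppling at $k$ affects only $r_k$ and $r_{k+1}$, and we may assume $u_k>0$. Call their old values $x$ and $y$, and put $s=x+y$. Their new values are $t+1$ and $t$ for some $t\ge0$.

If $U(k+1)>0$, the unchanged ratio $U(k-1)/U(k+1)$ equals both $(1+1/x)(1+1/y)$ and $1+2/t$. Thus $2xy=t(s+1)$. This identity also holds if $U(k+1)=0$, since then $y=t=0$. Using it, we see that the increment $\Delta$ of $\Psi$ satisfies

$$
3(\Delta-1)=4t^2+(8+2s)t-2s^2-s .
$$

The right side increases with $t$, and $4xy\le s^2$ gives $t\le s^2/(2s+2)$. At this value of $t$, the right side equals $-s/(s+1)^2\le0$. ∎

Next we compare $\Psi$ with the variance. Identity (5) below is a discrete form of a classical formula for the variance in terms of the mean residual life; see Hall and Wellner (1981).

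**Lemma 3.2.** *The standard deviation of $\nu$ satisfies $\sigma\le(3/4)^{1/6}\Psi(\nu)^{1/3}+1$.*

*Proof.* Let $-A$ and $B$ be the extreme points of the support. For $-A\le k<B$, put

$$
\hat r_k=r_{k+1}+1=U(k)/u_{k+1}\ge\max(r_k,1).
$$

Define $s(v)=U(k)/v$ for $u_{k+1}<v\le u_k$, and $s(v)=0$ for $0<v\le u_B$.

Let $w_k=\sum_{j\ge k}(j-k-r_k)^2\nu(j)$ be the sum of squares of the mass on $[k,\infty)$ about its own mean. Separating the atom at $k$ from the rest gives

$$
w_k-w_{k+1}=\frac{\nu(k)\,u_{k+1}}{u_k}\,\hat r_k^{\,2}=U(k)^2\Big(\frac1{u_{k+1}}-\frac1{u_k}\Big).
$$

Since $w_{-A}=\sigma^2$ and $w_B=0$, it follows that

$$
\sigma^2=\int_0^1s(v)^2\,\mathrm dv.\tag{5}
$$

The polynomial $P(r)=r(r-1)(4r+1)/18$ satisfies $P(r+1)-P(r)=\phi(r)$. As $r_{-A}=A$ and $r_B=0$, we obtain

$$
\Psi(\nu)=\sum_{k=-A+1}^{B}\phi(r_k)-P(A)=\sum_{k=-A}^{B-1}\big(P(\hat r_k)-P(r_k)\big).
$$

We have $P\le0=P(1)$ on $[0,1]$, and $P'(r)\ge\frac23(r-1)^2$ for $r\ge1$. Each summand is therefore at least $\frac23\int_{r_k}^{\hat r_k}(r-1)_+^3\,\mathrm dr/r$. The substitution $r=U(k)/v$ yields

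$$
\Psi(\nu)\ge\frac23\int_0^1\big(s(v)-1\big)_+^3\,\frac{\mathrm dv}{v}.
$$

By Hölder's inequality,

$$
\int_0^1(s-1)_+^2\,\mathrm dv\le\Big(\frac32\Psi(\nu)\Big)^{2/3}\Big(\int_0^1v^2\,\mathrm dv\Big)^{1/3}=(3/4)^{1/3}\,\Psi(\nu)^{2/3}.
$$

The lemma follows from (5) and the triangle inequality in $L^2[0,1]$. ∎

For the lower bounds we need an efficient way to raise the potential. The next lemma does this with alternating runs of successes and failures. It is stated for general $p$ so that it also serves in Section 4.

**Lemma 3.3.** *Let $0\le p<1$ and $I=\{\alpha,\dots,\beta\}$, and suppose that $I\cup\{S_n\}\subset[-L,L]$. Let $q$ be a quadratic with $q''=\rho>0$ and $q(k)-q(k+1)\ge p$ for $\alpha\le k<\beta$. Suppose that $U_n\ge q-D$ on $I$, where $D\ge0$ is unimodal and $D(\alpha)=D(\beta)=0$. Then there is a $p$-admissible continuation of at most*

$$
\rho^{-1}\sum_{k\in I}D(k)+6L
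$$

*outcomes, keeping the walk in $[-L,L]$, after which $U\ge q$ on $I$.*

*Proof.* Put $E=(U-q)/\rho$, where $U$ is the current potential, and note that $E$ never decreases in time. Let $J=\lceil D/\rho\rceil$ and $j^*=\max J$. We may assume $j^*\ge1$. The sets $I_j=\{k:J(k)\ge j\}$, $1\le j\le j^*$, are nested intervals in the interior of $I$. Put $I_0=I_1$.

Say that the walk is *blocked* if the next input is below $p$, so that a step to the right is not allowed. When the walk stands at an interior site $k$ of $I$, two facts hold.

(a) $E(k)=\frac12\big(E(k-1)+E(k+1)+1\big)$. This is because $k$ has just been toppled.

(b) If the walk is blocked, then $E(k')\ge E(k-1)+1$ for $k\le k'\le\beta$. Indeed, from $k-1$ onwards $U$ falls by less than $p$ per step. The quadratic $q$ falls by at least $p+\rho$ in the first of these steps and by at least $p$ in the others.

Suppose that $E\ge-j$ on $I$. The inequality $E\ge1-j$ already holds outside $I_j$. By (a), it passes to the current site from either neighbour. By (b), it holds at a blocked site and to its right. Hence it holds on all of $I$ after either of the following runs:

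- a rightward run from $\min I_j$ that reaches $\max I_j$ or becomes blocked;
- a leftward run from $\max I_j$, or from a blocked site, that ends at or to the left of $\min I_j$.

First move the walk to $\max I_{j^*}$, stopping early if a required rightward step is blocked. If this happens at a site $k\le\alpha$, then $E$ is nondecreasing on $I$, and we are done because $E(\alpha)\ge0$.

Otherwise, for $j=j^*,\dots,1$, run alternately left and right to the far end of $I_{j-1}$, ending a rightward run if it is blocked. If the walk is already to the left of the target of a leftward run, it stays put. It then remains blocked, and (b) does the work of this run and the next.

After run $j$ we have $E\ge1-j$ on $I$, so finally $E\ge0$. Run $j$ has at most $|I_{j-1}|$ steps. The total is at most $2L+|I_1|+\sum_kJ(k)$, which is within the stated bound. ∎

We can now prove the first main result.

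**Theorem 3.1.** *Let $\kappa=(3/32)^{1/3}\approx0.454$. For every $N$ and every sequence of thresholds,*

$$
V_N\le\kappa N^{2/3}+N^{1/3},\qquad R_N\le\kappa N^{2/3}+N^{1/3}+\tfrac12 .
$$

*There is a single infinite sequence of thresholds along which both $V_N$ and $R_N$ are at least $\kappa N^{2/3}-O(N^{1/3})$.*

*Proof.* The measure $\nu_{N-1}$ results from $N$ topplings. Lemmas 3.1 and 3.2 give $\sigma\le(3/4)^{1/6}N^{1/3}+1$, and Proposition 2.2 gives the upper bounds.

For the lower bounds, let $q_m(k)=(m-k)^2/(4m)$. At time $0$ we have $U\ge q_1$ on $\{-1,0,1\}$. Suppose that $U\ge q_m$ on $\{-m,\dots,m\}$. Since $q_{m+1}(k)=k_-$ at $k=\pm(m+1)$, Lemma 3.3 applies on $\{-m-1,\dots,m+1\}$ with $p=0$, $L=m+1$, $q=q_{m+1}$, $\rho=1/(2m+2)$ and

$$
D(k)=q_{m+1}(k)-q_m(k)=\frac14-\frac{k^2}{4m(m+1)}\qquad(|k|\le m).
$$

It yields $U\ge q_{m+1}$ on that interval after at most $(m+1)(2m+1)/3+6(m+1)$ further trials.

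Stage $m$ is thus complete within $\frac29m^3+O(m^2)$ trials. By time $N-1$ we have completed a stage $m\ge(9N/2)^{1/3}-O(1)$. By (3),

$$
\frac{\sigma^2}{2}\ge\sum_{|k|\le m}\frac{(m-|k|)^2}{4m}\ge\frac{m^2}{6}\ge\kappa N^{2/3}-O(N^{1/3}).
$$

Realise these outcomes with thresholds in $\{0,1\}$, and apply Proposition 2.2. ∎

## 4 Proof of the sharp bound on the surplus

We now fix $0<p<1$ and consider $p$-admissible sequences. The walk can then step to the right only while a mass of at least $p$ lies ahead of it. The upper bound uses a second functional, adapted to this constraint.

**Lemma 4.1.** *Let $0<c<p$. For every sufficiently large $K$ there is a constant $C$ such that all $p$-admissible sequences satisfy*

$$
\frac{2\,(M_N-K/p)_+^3}{3\,T(c)^2}\le\Big(1+\frac2K\Big)^2N+C(M_N+1).
$$

*Proof.* We begin with the shape of the potential. Let $M$ be the running maximum of the walk at some time. The rightmost atom then lies at $M+1$. Moreover,

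$$
U(x)\ge p(M-x)\quad\text{for all }x.\tag{6}
$$

This is clear if $M=0$. Otherwise, the walk first reached $M$ by a success. At that moment $\nu[M,\infty)\ge p$, and $U$ has not decreased since.

If $U(k)>0$, then $U(k)\le(M+1-k)u_{k+1}$, so (6) gives $1/u_{k+1}\le1/p+1/U(k)$. Fix $c'\in(c,p)$. For all large $K$, we conclude that at all times

$$
U(k)\ge K-1\quad\Longrightarrow\quad u_{k+1}\ge c'.\tag{7}
$$

Define a convex function $\gamma$ on $[1,\infty)$ by $\gamma(1)=0$ and

$$
\gamma'(w)=\frac{2w^2}{1-c^2w^2}\qquad(1\le w\le1/c'),
$$

with $\gamma'$ constant beyond $1/c'$. The function $f(u)=u\gamma(1/u)$ is convex on $(0,1]$ and has a finite limit $f(0)$. For $u\ge c'$, direct differentiation gives

$$
f(u)-uf'(u)=\lambda(u),\qquad f''(u)=\lambda(u)^2,\qquad\text{where }\lambda(u)=\frac2{u^2-c^2}.\tag{8}
$$

Set $w(h)=1/u_k$ for $U(k)<h\le U(k-1)$, so that $-w$ is the derivative of the inverse of $U$. Our functional is

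$$
\Gamma=\int_0^\infty W(h)\,\gamma(w(h))\,\mathrm dh,\qquad W(h)=\max(h,K)^2 .
$$

It is finite because $w(h)=1$ for large $h$.

Consider a toppling at $k$ at a time $n\ge1$. It changes $(u_k,u_{k+1})=(u+\delta,u-\delta)$ into $(u,u)$, and affects $w$ only on $[U(k+1),U(k-1)]$.

Suppose first that $U(k-1)\le K$, so that $W=K^2$ on this interval. If $u>\delta$, the increment of $\Gamma$ is

$$
K^2\big(2f(u)-f(u+\delta)-f(u-\delta)\big)\le0 .
$$

If $u=\delta$, the last term is absent and the increment is at most $K^2f(0)$. This occurs only when the walk reaches a new maximum, hence at most $M_N$ times.

Suppose instead that $U(k-1)>K$. Then $u-\delta\ge c'$ by (7). The old value of $U(k)$ divides the interval into a lower part of length $u-\delta$ and an upper part of length $u+\delta$. Let $W_-$ and $W_+$ be the averages of $W$ over these parts, and put

$$
B_\pm=f(u\pm\delta)-f(u)\mp\delta f'(u)\ge0 .
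$$

By (8), the increment of $\Gamma$ equals

$$
\sum_\pm W_\pm\Big(\frac{u\pm\delta}{u}f(u)-f(u\pm\delta)\Big)=\frac{W_+-W_-}{u}\,\lambda(u)\delta-W_+B_+-W_-B_- .
$$

Since $f''=\lambda^2$ is convex on $[c',1]$, we have $B_++B_-\ge\lambda(u)^2\delta^2$. Let $\mu=\max(U(k+1),K)$, so that $W_\pm\ge\mu^2$. On the interval, $W$ has Lipschitz constant at most $2(\mu+2)$, and the midpoints of the two parts are $u$ apart. Thus $W_+-W_-\le2(\mu+2)u$, and the increment is at most

$$
2(\mu+2)\lambda(u)\delta-\mu^2\lambda(u)^2\delta^2\le(1+2/\mu)^2\le(1+2/K)^2 .
$$

Altogether, at time $N$ we have $\Gamma\le(1+2/K)^2N+C(M_N+1)$.

It remains to bound $\Gamma$ from below. As $U^{-1}(h)=-h$ for large $h$, (6) gives

$$
\int_K^\infty(w-1)\,\mathrm dh=U^{-1}(K)+K\ge M_N-K/p .
$$

For $h\ge K$ we have $w(h)\le1/c'$ by (7). Hence, for any $m\ge0$,

$$
2m^2\big(w(h)-1\big)-h^2\gamma(w(h))\le\int_1^{1/c'}\big(2m^2-h^2\gamma'(v)\big)_+\,\mathrm dv .
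$$

Integrating over $h\ge K$, and enlarging the range to $h\ge0$ on the right, we get

$$
2m^2(M_N-K/p)-\Gamma\le\frac43m^3\int_1^{1/c'}\frac{\sqrt{1-c^2v^2}}{v}\,\mathrm dv\le\frac43m^3\,T(c).
$$

Choosing $m=(M_N-K/p)_+/T(c)$ completes the proof. ∎

The matching construction raises the potential through a family of parabolas that meet the horizontal axis with slope $-p$.

**Lemma 4.2.** *Let $\varepsilon>0$. For all large $m$, there is a $p$-admissible sequence whose walk reaches $(T(p)-\varepsilon)m$ within $\frac23T(p)m^3+O(m^2)$ trials.*

*Proof.* Write $T=T(p)$, $\theta=\operatorname{arcosh}(1/p)$, $t=\tanh(\theta/2)=\sqrt{(1-p)/(1+p)}$ and $z_*=(1-p)t$. We define a curvature $\rho(z)$ and a length $\ell(z)$ for $0<z<T$. In the first phase, $z\le z_*$, let

$$
\rho=\frac{(1-p)^2}{2z},\qquad \ell=\frac{2z}{1-p}.
$$

In the second phase, $z\ge z_*$, let

$$
z=T-s+2\tanh\frac s2,\qquad\rho=\frac p2\sinh s,\qquad\ell=2\tanh\frac s2\qquad(\theta\ge s>0),
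$$

so that $\mathrm dz/\mathrm ds=-\tanh^2(s/2)$. The definitions agree at $z_*$, and in both phases

$$
p+\rho\ell+\tfrac12\rho'\ell^2=0.\tag{9}
$$

In particular, $\rho$ is decreasing and $\rho'$ is locally Lipschitz. Put

$$
Q_z(x)=p(z-x)+\tfrac12\rho(z)(z-x)^2 .
$$

In the first phase, $Q_z$ is tangent to the line $-x$ at $x=z-\ell(z)$. In the second phase, $z-\ell(z)=T-s$ increases to $T$.

By (9), the concave function $\partial_zQ_z$ vanishes at $z-\ell$ and is positive on $(z-\ell,z]$. Also by (9),

$$
G(z):=\frac1\rho\int_{z-\ell}^z\partial_zQ_z(x)\,\mathrm dx=\frac{2p\ell}{3\rho}+\frac{\ell^2}6 .
$$

This equals $\ell^2(1+3p)/(6-6p)$ in the first phase and $\frac23\big(2-\tanh^2(s/2)\big)$ in the second. Therefore

$$
\int_0^TG(z)\,\mathrm dz=\frac29t^3(1+3p)+\frac23\Big(\theta-2t+\frac23t^3\Big)=\frac23T.\tag{10}
$$

We now discretise. Fix $z_1\in(z_*,T)$ with $z_1-\ell(z_1)>(T-\varepsilon)_+$, and then fix $0<z_0<\min\{z_*,p\ell(z_1)\}$. For integers $i\in[z_0m,z_1m]$, set

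$$
q_i(k)=m\,Q_{i/m}(k/m),\qquad\alpha_i=\lceil i-m\ell(i/m)\rceil .
$$

We shall arrange successively that

$$
U\ge q_i-e_i\quad\text{on }\{\alpha_i,\dots,i\},\tag{11}
$$

where $e_{i+1}=e_i+2C/m$ for a large constant $C$. For the first value of $i$, (11) holds at time $0$ with $e_i=i$, because $q_i(k)-k_-\le q_i(0)\le i$ on this set.

Suppose that (11) holds for $i$. If $\alpha_{i+1}<\alpha_i$, then $i/m$ belongs to the first phase. The additional sites lie within $O(1)$ of the point where $q_i$ is tangent to $-x$, so $q_i\le U+C/m$ there. In every case,

$$
U\ge q_i-e_i-C/m\quad\text{on }\{\alpha_{i+1},\dots,i\}.
$$

On this set, $q_{i+1}-q_i$ is concave and equals $\partial_zQ_z(k/m)+O(1/m)$, where $z=i/m$. Define $D=(q_{i+1}-q_i-C/m)_+$ there, and $D(i+1)=0$. Then $D$ is unimodal, and $D(\alpha_{i+1})=0$ if $C$ is large enough.

Since $q_{i+1}(i+1)=0$, Lemma 3.3 applies on $\{\alpha_{i+1},\dots,i+1\}$ with $q=q_{i+1}-e_{i+1}$ and $L=O(m)$. It gives (11) for $i+1$ after at most $m^2G(i/m)+O(m)$ trials. By (10), the total number of trials is at most $\frac23Tm^3+O(m^2)$.

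For the last value of $i$, (11) gives

$$
U(\alpha_i)\ge\big(p\ell(z_1)-z_0\big)m-O(1)>0 .
$$

The potential at a positive site is zero until that site is toppled. The walk has therefore visited $\alpha_i$, which exceeds $(T-\varepsilon)_+m$ for large $m$. ∎

**Theorem 4.1.** *Let $0<p<1$. As $N\to\infty$, the maximum of $M_N$ over all sequences of thresholds with $Z_n\ge p$ is*

$$
\big(1+o(1)\big)\Big(\tfrac32\,T(p)^2N\Big)^{1/3},
$$

*with $T$ as in (2).*

*Proof.* Let $M_N^*$ denote this maximum. Lemma 4.1 gives

$$
\limsup_{N\to\infty}\,(M_N^*)^3/N\le\tfrac32T(c)^2(1+2/K)^2 .
$$

Let $K\to\infty$ and then $c\uparrow p$. For the lower bound, apply Lemma 4.2 with $m=(3N/(2T(p)))^{1/3}-O(1)$, fill the remaining trials with failures, and let $\varepsilon\downarrow0$. ∎

By symmetry, the same result holds for the surplus of failures when all $Z_n\le1-p$.

## 5 Robustness of the exponents

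The exponents $2/3$ and $1/3$ add up to one. The following proposition shows that no design achieves a smaller sum.

**Proposition 5.1.** *Suppose that a design keeps $|S_n|\le B$ for all $n\le N$ whenever the thresholds lie in $\{1/3,2/3\}$, where $B$ is an integer. Then for some such thresholds, $V_N\ge\frac13\big(\lfloor N/(2B+1)\rfloor-1\big)$.*

*Proof.* Use blocks of $2B+1$ equal thresholds, alternately $1/3$ and $2/3$. Each complete block must contain both outcomes. The blocks thus alternately contain an input below $1/3$ and an input of at least $2/3$. ∎

The order $N^{2/3}$ also occurs without an adversary, as soon as two kinds of specimen are mixed in equal proportions.

**Proposition 5.2.** *If the thresholds are independent and uniform on $\{1/3,2/3\}$, then under the Langlie procedure $\mathbb EV_N$ has exact order $N^{2/3}$.*

*Proof.* The upper bound is Theorem 3.1. By Theorem 4.1, $|S_n|\le B$ for $n\le N$, with a deterministic $B$ of order $N^{1/3}$. Let $d_n$ be the conditional mean of $Y_n$ given the past. It is $-1$ if $X_n<1/3$, is $+1$ if $X_n\ge2/3$, and is $0$ otherwise. Now

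$$
B^2\ge\mathbb ES_N^2=N+2\sum_{n=1}^N\mathbb E[S_{n-1}d_n]\ge N-2B\sum_{n=1}^N\mathbb E|d_n| .
$$

Taking $x=1/2$ in (4), we obtain

$$
\mathbb EV_N+\tfrac12\ge\sum_{n=1}^N\mathbb E\big[d_n(X_n-\tfrac12)\big]\ge\frac16\sum_{n=1}^N\mathbb E|d_n|\ge\frac{N-B^2}{12B}.\qquad∎
$$

Finally we return to Remark 1. The next proof adapts the comparison of spread and second moment in Paterson et al. (2009).

**Proposition 5.3.** *For the variant in Remark 1, $V_N$ and $R_N$ are $O(N^{2/3})$ uniformly in the thresholds, and $M_N=O(N^{1/3}/p^2)$ when all $Z_n\ge p$. The exponents for $V_N$ and $M_N$ cannot be lowered.*

*Proof.* Write $\Delta_n=X_{n+1}-X_n$ and $V=V_{N+1}$. In bounding $V$, $R_N$ and $\sum\Delta_n^2$, we may assume by symmetry that $Y_1=+1$.

Give each site $k$ a label $l_k$, initially $1$ for $k\le0$ and $0$ for $k>0$. Trial $n$ sets $X_{n+1}=(X_n+l_{S_n})/2$ and then overwrites $l_{S_n}$ with $X_n$, changing it by $-2\Delta_n$. After $N$ trials, let $e_k\in[0,1]$ be the distance of $l_k$ from its initial value, and put $A=\sum_ke_k$.

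With $X$ denoting the current input, trial $n$ adds $2\Delta_n^2$ to $2X(1-X)+\sum_kl_k(1-l_k)$, which starts at $1/2$. Hence

$$
2\sum_{n=1}^N\Delta_n^2\le A,\qquad V\le\sqrt{NA/2}.
$$

On the other hand, $e_k\le1$ and summation by parts give

$$
\frac{A^2-1}4\le\sum_k|k|\,e_k=-2\sum_{n=1}^NS_n\Delta_n=2\sum_{n=1}^NY_n(X_n-X_{N+1}).
$$

We claim that $\sum_{n\le N}Y_n(X_n-x)\le3V+1$ for all $x\in[0,1]$. Pair consecutive crossings of each edge, starting from the last. A pair consists of trials $\tau_n+1$ and $n$, which have opposite outcomes. If $\tau_n\ge1$, it contributes at most

$$
|X_n-X_{\tau_n+1}|\le2|\Delta_n|+|\Delta_{\tau_n}| .
$$

At most one pair has $\tau_n=0$, and it contributes at most $1$. An unpaired crossing leads to a new site and contributes at most $2|\Delta_n|$. Since $n\mapsto\tau_n$ is injective, the claim follows.

Thus $A^2\le24\sqrt{NA/2}+9$, so $A=O(N^{1/3})$. This gives $V=O(N^{2/3})$ and $R_N\le3V+1=O(N^{2/3})$. If all $Z_n\ge p$, each new maximum of the walk has $|\Delta_n|\ge p/2$, so $M_N\le4p^{-2}\sum\Delta_n^2=O(N^{1/3}/p^2)$. The last assertion follows from these bounds, their mirror images and Proposition 5.1. ∎

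For the practitioner, these results limit the harm that the non-convergence of the inputs can do. Whatever the specimens, the average step and the average regret are $O(N^{-1/3})$. If the thresholds stay a fixed distance inside $(a,b)$, the proportion of successes is $1/2+O(N^{-2/3})$. These guarantees need no parametric model, no independence and no common sensitivity distribution.

## References

R. V. Chacon and J. B. Walsh. One-dimensional potential embedding. In *Séminaire de Probabilités X*, Lecture Notes in Mathematics 511, pages 19–23. Springer, 1976.

D. Christensen. Revisiting the Langlie procedure. arXiv:2407.11725, 2024.

D. Christensen, E. A. Stoltenberg, and N. L. Hjort. Asymptotic properties of adaptive designs through differentiability in quadratic mean. arXiv:2312.13387, 2023.

L. Florescu, Y. Peres, and M. Z. Rácz. Optimal control for diffusions on graphs. *SIAM Journal on Discrete Mathematics*, 32, 2018. arXiv:1703.09892.

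W. J. Hall and J. A. Wellner. Mean residual life. In *Statistics and Related Topics*, pages 169–184. North-Holland, 1981.

H. J. Langlie. A reliability test method for "one-shot" items. Technical Report U-1792, Aeronutronic Division, Ford Motor Company, 1962.

M. Paterson and U. Zwick. Overhang. *American Mathematical Monthly*, 116:19–44, 2009.

M. Paterson, Y. Peres, M. Thorup, P. Winkler, and U. Zwick. Maximum overhang. *American Mathematical Monthly*, 116:763–787, 2009. Section numbers refer to arXiv:0707.0093.

H. Robbins and S. Monro. A stochastic approximation method. *Annals of Mathematical Statistics*, 22:400–407, 1951.

U.S. Department of Defense. MIL-STD-331D, Appendix G: Statistical methods to determine the initiation probability of one-shot devices, 2017.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of the 20th International Conference on Machine Learning*, pages 928–936, 2003.
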